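# Scaling in bidirectional platoons with time-varying proportional asymmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platoon of identical linear vehicles with one integrator in the open loop can be string stable when the weights of the rear spacing errors are constant. We ask whether this survives when the weights drift in time, independently for each vehicle, in an interval $[\bar\epsilon,\bar\epsilon+\delta]$ with $0\le\bar\epsilon<1$. The nominal platoon is assumed to be strictly string stable. For small $\delta$, the worst peak of the response to the leader's step is either bounded in the number of vehicles or exponential in it. It is exponential, however small and slow the drift, if the single-vehicle loop with gain $(1-\sqrt{\bar\epsilon})^2$ has no real rightmost pole. For predecessor following ($\bar\epsilon=0$), it is exponential as soon as the closed-loop impulse response takes a negative value. For the standard second-order vehicle, the threshold between the two behaviours is the damping ratio $1-\sqrt{\bar\epsilon}$. Thus a permanent rear coupling can provide robustness that predecessor following with the same controller lacks.

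**Index terms:** Vehicular platoon, string stability, time-varying asymmetry, external positivity, scaling.

## I. Introduction

In a bidirectional platoon, each vehicle reacts to the gap ahead and, with some weight, to the gap behind. With two integrators in the open loop, predecessor following amplifies disturbances exponentially [2], and so does any uniformly asymmetric weighting of this kind [3], [4].

One integrator is more favourable. Herman, Martinec, Hurák and Šebek [1] showed that an $\mathcal H_\infty$ test on a single vehicle then gives string stability for every platoon size and all constant weights in a given range. They recommend predecessor following, preferably with a positive impulse response, and note that safety may nevertheless require a rear coupling. A coupling used for safety need not stay constant. This raises the question of which vehicles tolerate a time-varying weight.

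A nonnegative impulse response is the classical condition for peaks not to grow from one vehicle to the next [5], [6]. It is also used for collision avoidance [7], [8]. One would not expect it to be needed for a mere bound on the peaks, because convolution powers of a sign-changing kernel can be bounded in the maximum norm [9]. The closest result we know for time-dependent asymmetric coupling is the sufficient contraction condition of Monteil, Russo and Shorten [10]. It forces a decay rate independent of the platoon size, which their design obtains by linking each vehicle to the leader.

This paper treats nearest-neighbour platoons whose nominal version is strictly string stable. It proves three things.

1. For a narrow range of weights, the worst-case peak is either bounded or exponential in the platoon size (Sec. III).
2. Boundedness imposes a root-locus condition on a single vehicle. For predecessor following it imposes a nonnegative impulse response, and this is also sufficient apart from boundary cases (Secs. IV-A and IV-B).
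3. For second-order vehicles, the root-locus condition gives the exact threshold at every nominal asymmetry (Sec. IV-C).

The first two results hold for vehicles of any order, and the exponential growth occurs under arbitrarily small and arbitrarily slow variations.

Several ideas come from other fields. Exponentially weighted spaces for fronts go back to Sattinger [11]. The dichotomy is analogous to the boundedness of irreducible matrix semigroups with joint spectral radius one [12]. The search for a destabilizing mechanism was guided by the acceleration of action minimizers in bounded time-dependent potentials [13].

## II. Vehicle and platoon modelling

The leader has index $0$ and the followers have indices $1,\dots,N$. The open loop of each follower, controller included, is a strictly proper transfer function $M(s)=b(s)/a(s)$, with $a,b$ real and coprime. With a minimal realization $(A,B,C)$, the model is

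$$
\dot x_i=Ax_i+Be_i,\quad y_i=Cx_i,\quad e_i=(y_{i-1}-y_i)-\epsilon_i(t)(y_i-y_{i+1}), \tag{1}
$$

where $\epsilon_N=0$. For constant weights this is the model of [1]. We also allow $N=\infty$.

### A. The nominal platoon

Put $P_\lambda=a+\lambda b$ and $T_\lambda=\lambda b/P_\lambda$. Under a constant weight $\epsilon$, the spatial mode $e^{\vartheta i}$ sees the loop gain

$$
\lambda_\epsilon(\vartheta)=1-e^{-\vartheta}+\epsilon(1-e^{\vartheta}).
$$

For real $\theta$, let $\sigma_\epsilon(\theta)$ be the largest real part of a root of $P_{\lambda_\epsilon(\theta+\jmath\omega)}$, taken over all real $\omega$.

Fix a nominal weight $\bar\epsilon\in[0,1)$ and write $\lambda_{\min}=(1-\sqrt{\bar\epsilon})^2$. The following is assumed throughout.

**Assumption 1 (strict string stability).**

- a) $a(0)=0$ and $a(s)/s$ is Hurwitz. We write $1/M(s)=\mu s+\mu_2s^2+O(s^3)$.
- b) $P_\lambda$ is Hurwitz for every $\lambda\ne0$ on or inside the ellipse $\{\lambda_{\bar\epsilon}(\jmath\omega)\}$.
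- c) $2\mu_2(1-\bar\epsilon)^2<\mu^2(1+\bar\epsilon)$.

Part b), applied to small $\lambda>0$, gives $\mu>0$. The root of $P_{\lambda_\epsilon(\vartheta)}$ near zero is

$$
-\frac{1-\epsilon}{\mu}\vartheta+d_\epsilon\vartheta^2+O(\vartheta^3),\qquad \mu d_\epsilon=\frac{1+\epsilon}2-\frac{\mu_2(1-\epsilon)^2}{\mu^2}.
$$

So b) says that every nonconstant spatial harmonic is damped, and c) says that $d_{\bar\epsilon}>0$. Both properties persist for $\epsilon$ near $\bar\epsilon$. For small $|\theta|$ they give

$$
\sigma_\epsilon(\theta)\le-(1-\epsilon)\theta/\mu+K\theta^2. \tag{2}
$$

Here and below, $K$ is a constant that may change from line to line.

*Remark 1.* Given a), the test of [1] implies b) and c). Indeed, let $T_{\lambda_0}$ be stable with $\|T_{\lambda_0}\|_\infty=1$ for some $\lambda_0>1+\bar\epsilon$. Then $|1/M+\lambda_0|\ge\lambda_0$ in the closed right half-plane. Hence $P_\lambda$ is Hurwitz in the disc $|\lambda-\lambda_0|<\lambda_0$, which contains the filled ellipse except for $0$. Expanding at $s=0$ gives $2\mu_2\le\mu^2/\lambda_0$, which implies c).

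### B. Time-varying weights

Given $\delta>0$ and $\nu\in(0,\infty]$, the weights are *admissible* if

$$
\bar\epsilon\le\epsilon_i(t)\le\bar\epsilon+\delta
$$

and each $\epsilon_i$ is $\nu$-Lipschitz, for $i<N$. For $\nu=\infty$ only measurability is required.

Let the followers start from the zero state, and let $y_0$ be the unit step. Define $\Gamma_N(\delta,\nu)$ as the supremum of $|y_i(t)|$ over all $i$, all $t$ and all admissible weights.

**Definition 1.** The nominal platoon is *robust* if $\sup_N\Gamma_N(\delta,\infty)<\infty$ for some $\delta>0$. It is *fragile* if, for all $\delta,\nu>0$, there are $c>0$ and $\varrho>1$ such that $\Gamma_N(\delta,\nu)\ge c\varrho^N$ for every $N$.

A position deviation is a sum of at most $N$ spacing errors. Fragility therefore makes the spacing errors exponentially large too. It is not caused by instability of any individual platoon, as the next lemma shows.

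**Lemma 1.** There are $\theta_0,\beta,K>0$ and $\delta_0\in(0,1)$ with the following property. For $\delta\le\delta_0$, all $N\le\infty$ and all admissible weights, the followers' transition operator over a time $t$ has norm at most $Ke^{-\beta t}$ in the norm $\|(e^{-\theta_0i}x_i)\|_{\ell^2}$. Moreover, the step responses $y^N$ and $y^\infty$, with the same weights for $i<N$, satisfy

$$
|1-y^\infty_1(t)|\le Ke^{-\beta t}, \tag{3}
$$

$$
|y_i^N(t)-y_i^\infty(t)|\le Ke^{-\theta_0(N-i)}\sup_{k,\;u\le t}|y_k^\infty(u)|. \tag{4}
$$

*Proof.* If $\bar\epsilon>0$, take $e^{\theta_0}=\bar\epsilon^{-1/2}$. In the weighted coordinates the nominal Laplacian is symmetric. Its spectrum lies in $[\lambda_{\min},(1+\sqrt{\bar\epsilon})^2]$, where $P_\lambda$ is Hurwitz. If $\bar\epsilon=0$, take $\theta_0$ large, so that the Laplacian is close to the identity. In both cases the nominal system is exponentially stable uniformly in $N$. By Gronwall's inequality, this survives a perturbation of norm $O(\delta)$.

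The initial deviation from the equilibrium $y_i=1$ has finite weighted norm, which gives (3). The difference $y^N-y^\infty$ is the response of the finite platoon to the input $\epsilon_N(y^\infty_N-y^\infty_{N+1})$ at vehicle $N$, where $\epsilon_N$ is the weight in the platoon with $N=\infty$. This gives (4). ∎

## III. A dichotomy for the peak response

**Theorem 1.** Under Assumption 1, let $0<\delta\le\delta_0$ and $0<\nu\le\infty$. Exactly one of the following holds.

- a) $\sup_N\Gamma_N(\delta,\nu)<\infty$.
- b) $\Gamma_N(\delta,\nu)\ge c\varrho^N$ for all $N$, with $c>0$ and $\varrho>1$.

In case b), the doubly infinite platoon has admissible weights and a bounded initial state for which $\sup_i|y_i|$ grows exponentially along a sequence of times.

The proof is in Appendix B. It rests on the fact that a step travels along the platoon with speed $(1-\epsilon)/\mu$. One moving pattern of weights stretches any chosen part of the response into a long plateau. Another compresses the edge of that plateau into a front of standard shape. If some manoeuvre raises the plateau above one, by however little, the whole procedure can be repeated and the gains multiply. If no manoeuvre does so in absolute value, all step responses are bounded.

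## IV. Fragile and robust platoons

### A. Exponential growth

**Theorem 2.** Under Assumption 1, the platoon is fragile unless $\sigma_{\bar\epsilon}(\theta)$ is a root of $P_{\lambda_{\bar\epsilon}(\theta)}$ for every $\theta>0$. In particular, it is fragile if, for some $\lambda\in(0,\lambda_{\min}]$, none of the rightmost poles of $T_\lambda$ is real.

The proof is in Appendix C. As in [1], the loop $T_{\lambda_{\min}}$ provides a single-vehicle test. For constant weights that test concerns its norm. Here the position of its poles matters, however well damped they are.

### B. Predecessor following

Let $h$ be the impulse response of $T_1=M/(1+M)$.

**Theorem 3.** Let Assumption 1 hold with $\bar\epsilon=0$.

- a) If $h(t)<0$ for some $t$, the platoon is fragile.
- b) If $h>0$ on $(0,\infty)$ and $T_1$ has a simple pole strictly to the right of all its other poles, the platoon is robust. In fact $\Gamma_N(\delta,\infty)\le1$ for small $\delta$.

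The proof is in Appendix D. Positivity, which [1] recommends as a useful extra property, is therefore necessary once the rear coupling may be used intermittently.

*Example 1.* Take $h(t)=e^{-t}q(t)/(1-\kappa)$, where $q(t)=(t-1)^2-\kappa$ and $\kappa>0$ is small. At $\kappa=0$, the polynomials $(q*q)/t$ and $(q*q*q)/t^2$ are positive on $[0,\infty)$ and have positive leading coefficients. This persists for small $\kappa$, so $h^{*k}\ge0$ for all $k\ge2$.

Since $T_1^2$ is the transform of a probability density, $|T_1|<1$ in the closed right half-plane except at $0$. This gives Assumption 1 b) and, with the positive mean and variance of the density, a) and c).

Under predecessor following, every follower except the first has a monotone step response. Yet $h(1)<0$, so the platoon is fragile.

### C. Second-order vehicles

Consider a damped mass with a proportional controller. After rescaling time,

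$$
M(s)=\frac1{s(s+2\zeta)},\qquad\zeta>0. \tag{5}
$$

Here $P_\lambda$ is Hurwitz exactly when $(\operatorname{Im}\lambda)^2<4\zeta^2\operatorname{Re}\lambda$. Assumption 1 therefore reduces to

$$
\zeta>\zeta_0:=\frac{1-\bar\epsilon}{\sqrt{2(1+\bar\epsilon)}}.
$$

Note that $\zeta_0<1-\sqrt{\bar\epsilon}$ for every $\bar\epsilon\in[0,1)$.

**Theorem 4.** The platoon with open loop (5) is fragile if $\zeta_0<\zeta<1-\sqrt{\bar\epsilon}$. It is robust if $\zeta>1-\sqrt{\bar\epsilon}$.

*Proof.* In the first case $T_{\lambda_{\min}}$ has no real pole, so Theorem 2 applies. In the second case, Theorem 3 b) covers $\bar\epsilon=0$.

Let $\bar\epsilon>0$ and $\delta\le\min(\delta_0,\zeta^2-\lambda_{\min})$. In the doubly infinite platoon, substitute $y_i=e^{-\zeta t}\bar\epsilon^{-i/2}u_i$ and put $\eta_i=\epsilon_i-\bar\epsilon$. Then

$$
\ddot u_i=\sqrt{\bar\epsilon}\,(u_{i-1}-2u_i+u_{i+1})+(\zeta^2-\lambda_{\min}-\eta_i)u_i+\frac{\eta_i}{\sqrt{\bar\epsilon}}u_{i+1}.
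$$

Without the last two terms, the response at distance $k$ to a unit velocity impulse is the Bessel integral $\int_0^tJ_{2k}(2\bar\epsilon^{1/4}u)\,du$. It is nonnegative, because $\int_0^xJ_r(u)\,du>0$ for $r>-1$ and $x>0$ [14]. The last two terms have nonnegative coefficients. By Duhamel iteration, all impulse responses $g_{ik}(t,u)$ of the time-varying platoon are nonnegative.

Applying the same impulse to all vehicles creates no spacing errors. Hence

$$
\sum_kg_{ik}(t,u)=\frac{1-e^{-2\zeta(t-u)}}{2\zeta}\le\frac1{2\zeta}.
$$

For a bounded initial state, $y(t)-y(0)$ is the response to bounded initial velocities and a bounded forcing. It grows at most linearly in time, which excludes case b) of Theorem 1. ∎

For example, with $\zeta=3/4$, Assumption 1 holds for every $\bar\epsilon\in[0,1)$. The platoon is fragile for $\bar\epsilon<1/16$ and robust for $\bar\epsilon>1/16$.

## V. Conclusion

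Strict string stability with constant asymmetry does not protect a platoon against small, slow changes of that asymmetry. Predecessor following needs a nonnegative impulse response. For second-order vehicles, a permanent rear coupling lowers the required damping ratio from $1$ to $1-\sqrt{\bar\epsilon}$.

These are worst-case results. The proofs give no numerical value of $\varrho$, which may be very close to one. We have not settled the boundary cases of Theorems 3 and 4, or the converse of Theorem 2 for general vehicles with $\bar\epsilon>0$.

## Appendix A. The doubly infinite platoon

Consider (1) for $i\in\mathbb Z$, with $\delta\le\delta_0$ and $\nu$ fixed.

**States and spaces.** In the state $\mathbf 1$, every vehicle rests at position one. The state $\mathbf 1_-$ equals $\mathbf 1$ for $i\le0$ and vanishes for $i>0$. Put $(Sx)_i=x_{i-1}$, $\Delta=I-S$ and $\langle p,x\rangle=\sum p_i^\top x_i$.

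The space $X(\theta_1,\theta_2)$ is $\ell^2$ with weight $e^{-\theta_1i}$ for $i<0$ and $e^{-\theta_2i}$ for $i\ge0$. Its dual is $X(-\theta_1,-\theta_2)$. We write $X_\theta=X(\theta,\theta)$, and $r(V;X)$ for a spectral radius.

**Locality.** By the Peano–Baker series, the $(i,k)$ block of a transition operator of bounded duration, or of its inverse, decays faster than exponentially in $|i-k|$. Its dependence on the weight $\epsilon_l$ decays in the same way in $|i-l|+|l-k|$. These estimates are uniform in the weights. In particular, such operators are uniformly bounded on each space used below. They all fix $\mathbf 1$.

**Cycles and ramps.** A *cycle* is a power of $S$ times the transition operator of admissible weights that equal $\bar\epsilon$ at both ends of the time interval. The cycles form a semigroup. A *ramp* is the transition operator for linear interpolation between two weight profiles over the time $1/\min(\nu,1)$.

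An operator is *uniform* if its weights do not depend on $i$. It then acts on $\hat x(\vartheta)=\sum e^{-\vartheta i}x_i$ through a matrix symbol. For a constant weight $\epsilon$, the generator $\mathbf A_\epsilon$ has symbol $A_\epsilon(\vartheta)=A-\lambda_\epsilon(\vartheta)BC$. Its growth bound on $X_\theta$ is $\sigma_\epsilon(\theta)$.

**Duality.** Write $e=-Ly$ in (1). Direct calculation gives $L^\top\Delta=\Delta L^\sharp$, where $(L^\sharp y)_i=y_i-y_{i+1}+\epsilon_i(y_i-y_{i-1})$. Hence every shifted transition operator satisfies

$$
W^\top\Delta=\Delta W^\sharp. \tag{6}
$$

Here $W^\sharp$ belongs to the *mirrored platoon*, which has realization $(A^\top,C^\top,B^\top)$ and has both time and vehicle order reversed. The transpose of (6) shows that the differences $x_i-x_{i+1}$ evolve autonomously.

**Lemma 2.**

- a) Let $(q,x)$ lie in $X_{-\theta}\times X_\theta$ or in $\ell^\infty\times\ell^1$, with $q,x\ne0$. Then $\langle q,Wx\rangle\ne0$ for some cycle $W$.
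- b) If $\operatorname{Re}\vartheta\ne0$, the symbols at $\vartheta$ of the uniform cycles span all matrices.
- c) A nonzero subspace of $\ell^1$ that is invariant under cycles and under convolution with summable scalar sequences equals $\ell^1$.

*Proof.* a) The closed span of the cycles is an algebra containing the shifts and the operators $e^{t\mathbf A_{\bar\epsilon}}$. A short, small bump in $\epsilon_i$ shows that it also contains the rank-one operator placing $BC(x_{i+1}-x_i)$ at site $i$.

Suppose that all pairings vanish. Then either the nominal solution from $x$ has no spacing errors, or the nominal adjoint solution from $q$ has $B^\top q_i(t)\equiv0$ for all $i$. In the first case, observability makes $x$ constant in $i$, hence zero. In the second, controllability gives $q=0$.

b) The same argument with a uniform bump shows that the span is an algebra containing $A$ and $BC$. The matrices $A^kBCA^l$ span everything by minimality.

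c) By a), the subspace is dense. It therefore contains vectors close to each coordinate vector at site $0$. The convolution matrix with these columns is invertible by a Neumann series. ∎

**Lemma 3.** Let $V$ be a shifted transition operator whose weights do not depend on $i$ for $i\ll0$, nor for $i\gg0$. Let $V_-$ and $V_+$ be the corresponding uniform operators, and put

$$
\rho_V(\theta_1,\theta_2)=\max\{r(V_-;X_{\theta_1}),\,r(V_+;X_{\theta_2})\}.
$$

Outside this radius, the spectrum of $V$ on $X(\theta_1,\theta_2)$ consists of isolated eigenvalues of finite multiplicity. If such an eigenvalue also exceeds $\rho_V(\theta_1',\theta_2')$ in modulus, its generalized eigenvectors lie in $X(\theta_1',\theta_2')$. The same holds for $V^\top$ on the dual spaces.

*Proof.* Let $D$ be the direct sum of the compressions of $V_-^m$ and $V_+^m$ to the two half-lines. By locality, the blocks of $E=V^m-D$ decay faster than exponentially in $|i|+|k|$. So $E$ is compact between any two of the spaces.

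If $|\Lambda|$ exceeds the radii in question, choose $m$ such that $\|D\|<|\Lambda|^m$ on those spaces. The first claim then follows from Fredholm theory. For the second, $(\Lambda^m-V^m)x=g$ implies $x=(\Lambda^m-D)^{-1}(Ex+g)$, and the Neumann series converges in both spaces. Induct along Jordan chains. ∎

## Appendix B. Proof of Theorem 1

For $\gamma>0$, put $X=X_{-\gamma}$, $Y=X(\gamma,-\gamma)$ and $Y^*=X(-\gamma,\gamma)$. Their weights are $e^{\gamma i}$, $e^{\gamma|i|}$ and $e^{-\gamma|i|}$, so $Y\subset X\subset Y^*$.

**Lemma 4.** For all sufficiently small $\gamma$, there are real vectors $\varphi\in\mathbf 1_-+Y$ and $p\in Y$ with $\langle p,\mathbf 1\rangle=1$ and $A^\top\sum p_i=0$, and cycles $Z_n$, such that

$$
Z_n\to\varphi\,\langle p,\cdot\rangle\quad\text{in operator norm on }X.
$$

*Proof.* Take a small $\alpha\le\min(\delta/2,\nu)$ and set

$$
\epsilon_c=\bar\epsilon+\alpha,\qquad\tau=\frac{\mu}{1-\epsilon_c},\qquad v=\frac{\alpha}{1-\epsilon_c}.
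$$

Let $\eta(t)=-t$ on $[-1,1]$, extended by constants. Let $U$ be $S^{-1}$ times the transition operator over $[0,\tau]$ for the weights $\epsilon_c+\alpha\eta(t-i\tau)$. Define $R$ in the same way with $-\eta$. By (2), up to terms $O(\theta_1^2+\theta_2^2)$,

$$
\log\rho_U\le v\max(-\theta_1,\theta_2),\qquad\log\rho_R\le v\max(\theta_1,-\theta_2). \tag{7}
$$

*Step 1: $U$ has no eigenvalue of modulus at least one on $\ell^2$.* Write such an eigenvalue as $e^{\kappa\tau}$, with $\operatorname{Re}\kappa\ge0$ and $|\operatorname{Im}\kappa|\le\pi/\tau$. It gives a solution $x_i(t)=e^{\kappa t}\xi(t-i\tau)$ with $\xi\in L^2(\mathbb R)$. Put

$$
w=C\xi,\qquad u=w-w(\cdot-\tau),\qquad g=-\alpha\eta u.
$$

Their Fourier transforms in time satisfy $m\hat w=\hat g$, where

$$
m(\kappa,\omega)=1/M(\kappa+\jmath\omega)+\lambda_{\epsilon_c}(-\jmath\omega\tau).
$$

By Assumption 1, $|m|$ is bounded below outside any neighbourhood of $(0,0)$. Near that point, the choice of $\tau$ gives

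$$
m=\mu\kappa+\mu d_{\epsilon_c}\tau^2\omega^2+O(|\kappa|^2+|\kappa\omega|+|\omega|^3).
$$

So there $\operatorname{Re}m\ge c\omega^2-K|\kappa|^2$ and $|m|^2\ge c|\kappa|^2-K\omega^4$, for some $c>0$. Together these bounds give

$$
|1-e^{-\jmath\omega\tau}|^2\le K_1\operatorname{Re}m+K_2|m|^2
$$

everywhere, with $K_1,K_2>0$ independent of small $\alpha$. Multiplying by $|\hat w|^2$ and integrating,

$$
\|u\|^2\le K_1\operatorname{Re}\int g\bar w+K_2\|g\|^2.
$$

Now $\|g\|\le\alpha\|u\|$. Since $\eta$ is nonincreasing, we also have

$$
2\operatorname{Re}\int g\bar w=-\alpha\int\eta|u|^2-\alpha\int\big(\eta(t)-\eta(t+\tau)\big)|w|^2\le\alpha\|u\|^2.
$$

For small $\alpha$ this forces $u=0$. Then $w=0$ and $\xi=0$.

*Step 2: spectra.* Fix a small $\gamma$ for which (7) gives $\rho_U<1$ on $Y$ and $\rho_R<1$ on $Y^*$. Lemma 3 and Step 1 give $r(U;Y)<1$. Hence $U$ fixes

$$
\varphi_0=\mathbf 1_-+(I-U)^{-1}(U\mathbf 1_--\mathbf 1_-).
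$$

Since $R\mathbf 1=\mathbf 1$, the number $1$ is an eigenvalue of $R^\top$ on $Y$. Suppose that $R^\top q=\Lambda q$, with $0\ne q\in Y$ and $|\Lambda|\ge1$.

If $\sum q_i=0$, then $q=\Delta Q$ with $Q\in\ell^2$, and (6) makes $Q$ an eigenvector of $R^\sharp$. The mirrored profile of $R$ is nonincreasing, so Step 1 excludes this. Thus $\sum q_i$ is an eigenvector of $e^{\tau A^\top}$ with eigenvalue $\Lambda$. Assumption 1 a) now gives $\Lambda=1$, $A^\top\sum q_i=0$ and $\langle q,\mathbf 1\rangle\ne0$.

A second eigenvector or a Jordan chain would produce an eigenvector annihilating $\mathbf 1$. So the eigenvalue $1$ is algebraically simple. Let $p_0$ be its eigenvector with $\langle p_0,\mathbf 1\rangle=1$.

Now decrease $\gamma$ and put $\chi=v\gamma$. By Lemma 3, no new eigenvalues appear outside both the radii (7) and a fixed radius smaller than one. For small $\gamma$ we therefore have

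$$
\begin{aligned}
\|U^n\|_Y+\|R^n-\mathbf 1\langle p_0,\cdot\rangle\|_{Y^*}&\le Ke^{-0.9\chi n},\\
\|U^n\|_X+\|R^n\|_X&\le Ke^{1.1\chi n}.
\end{aligned} \tag{8}
$$

*Step 3: composition.* Put $k=\lfloor vn\rfloor$ and

$$
Z_n=J_3U^nS^{-k}J_2R^nJ_1,
$$

where $J_1,J_2,J_3$ are the ramps joining consecutive profiles. Only $J_2$ depends on $n$.

For $\|x\|_X=1$, let $c_x=\langle p_0,J_1x\rangle$ and $g=J_2R^nJ_1x$. By (8),

$$
\|g\|_X\le Ke^{1.1\chi n},\qquad\|g-c_x\mathbf 1\|_{Y^*}\le Ke^{-0.9\chi n}.
$$

Write $S^{-k}g-c_x\varphi_0=g_1+g_2$, where $g_2$ is the restriction of $S^{-k}g-c_x\mathbf 1$ to $i<-k$. Use the first bound for $i>0$ and the second for $i\le0$. This gives

$$
\|g_1\|_Y\le Ke^{0.1\chi n},\qquad\|g_2\|_X\le Ke^{-1.9\chi n}.
$$

By (8), $\|U^n(g_1+g_2)\|_X\le Ke^{-0.8\chi n}$. The lemma follows with $\varphi=J_3\varphi_0$ and $p=J_1^\top p_0$. ∎

We turn to the theorem, taking $\gamma<\beta\tau$. Extend the step response for $N=\infty$ by letting all vehicles $i\le0$ rest at position one. The result solves the doubly infinite platoon from $\mathbf 1_-$, with the extra input $\epsilon_0(t)(1-y_1^\infty(t))$ at vehicle $0$. By (3), this input is $O(e^{-\beta t})$.

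The two cases are distinguished by the condition

$$
|\langle p,W\varphi\rangle|\le1\quad\text{for every cycle }W. \tag{9}
$$

**Suppose that (9) fails for some $W$.** Fix a large $n$. The cycle $\Phi=Z_nW$ is close to a rank-one operator on $X$. It has a simple, strictly dominant eigenvalue $\Lambda$ with $|\Lambda|>1$, whose spectral projection $\Pi$ satisfies $\Pi\varphi\ne0$. Its net shift moves the frame toward larger $i$.

By observability, the solution from $\Pi\varphi$ has a nonzero output at some vehicle and some time during the cycle. Repeating $\Phi$ from the bounded state $\varphi$ thus proves the last statement of the theorem.

For the step response, apply the weights of $U^k$, then those of $J_3$, and then those of $\Phi$ repeatedly. During the $l$th period of $U$, the extra input contributes $O(e^{(\gamma-\beta\tau)l})$ in $Y$, measured in the moving frame. By (8), the state after $J_3$ therefore tends to $\varphi$ as $k\to\infty$. All later contributions of the input have total $X$-norm $O(e^{-\beta\tau k})$.

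Fix a large $k$. The state after $l$ repetitions of $\Phi$, divided by $\Lambda^l$, then converges to a nonzero multiple of $\Pi\varphi$. Hence $|y^\infty_{i_l}(t_l)|\ge c|\Lambda|^l$ for large $l$, with $i_l$ and $t_l$ of order $l$.

We always have $\sup_i|y^\infty_i(t)|\le Ke^{Kt}$. Take $l=\lfloor N/K'\rfloor$ with $K'$ large. The error in (4) is then bounded, which proves b) for large $N$. Small $N$ are covered by $\Gamma_N\ge1$.

**Suppose that (9) holds.** The vectors $x\in\ell^1$ with $\sup_W|\langle p,Wx\rangle|<\infty$ form a subspace as in Lemma 2 c). It contains $\Delta\varphi\ne0$, so it contains the coordinate vectors. By shift invariance, $|\langle p,Wx\rangle|\le K\|x\|_1$.

Next consider the vectors $Q\in\ell^1$ such that $\sup_W|\langle\Delta Q,Wx\rangle|<\infty$ for $x=\varphi$ and for the coordinate vectors. This subspace contains $p$. By (6), Lemma 2 c) for the mirrored platoon applies to it. Hence the differences of $W\varphi$ are uniformly bounded, and those of $Wx$ are at most $K\|x\|_1$.

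Take any admissible solution starting from $\mathbf 1_-$ or from a coordinate vector. Prepend a ramp, and append another at any chosen time. This produces a cycle, applied to a vector at bounded $\ell^1$ distance from $\varphi$ or from $0$. Since differences evolve autonomously and ramps have fixed duration, the differences are uniformly bounded at all times.

The inputs $e_i$ are therefore bounded, and so are the components of $x_i$ in the stable subspace of $A$. The remaining component, $(\sum_kp_k)^\top x_i$, differs by a bounded amount from $\langle S^ip,x\rangle$, which is bounded at the end of a cycle. Thus all these solutions are uniformly bounded.

The extra input is integrable, so $y^\infty$ is uniformly bounded. Now (4) gives a). ∎

## Appendix C. Proof of Theorem 2

Suppose that the platoon is not fragile. By Appendix B, (9) holds for some $\nu$ and some $\delta\le\delta_0$.

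Call nonzero real vectors $(q,f)$ a *positive pair* if $\langle q,Wf\rangle\ge0$ for all cycles $W$. Call $\theta>0$ *good* if one positive pair lies in $X_{-\theta'}\times X_{\theta'}$ for all $\theta'$ near $\theta$. The good set is open. It contains $(0,\gamma)$, because (9) makes $(p,\mathbf 1-\varphi)$ a positive pair. We show that every $\theta>0$ is good.

**Lemma 5.** If $\theta$ is good, then $\sigma_\epsilon(\theta)$ is a root of $P_{\lambda_\epsilon(\theta)}$ for every $\epsilon\in[\bar\epsilon,\bar\epsilon+\delta]$.

*Proof.* Let $J,J'$ be the uniform ramps from $\bar\epsilon$ to $\epsilon$ and back. For uniform cycles $W_1,W_2$, the numbers

$$
\langle q,S^{-k}W_1J'e^{t\mathbf A_\epsilon}JW_2f\rangle
$$

are nonnegative. Their transform in $k$ is

$$
F(t,\vartheta)=\hat q(-\vartheta)^\top\big(W_1J'e^{tA_\epsilon}JW_2\big)(\vartheta)\,\hat f(\vartheta).
$$

Hence $|F(t,\theta+\jmath\omega)|\le F(t,\theta)$.

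By analyticity, both outer vectors are nonzero for all but finitely many $\omega$ in a period. Fix such an $\omega$ and an eigenvalue $s$ of $A_\epsilon(\theta+\jmath\omega)$. By Lemma 2 b), we can choose $W_1,W_2$ so that $e^{st}$ occurs in $F(t,\theta+\jmath\omega)$.

The nonnegative function $F(\cdot,\theta)$ then has exponential growth rate at least $\operatorname{Re}s$. By Landau's theorem, the Laplace transform of a nonnegative function is singular at its real abscissa of convergence. So $A_\epsilon(\theta)$ has a real eigenvalue that is at least $\operatorname{Re}s$. Continuity in $\omega$ finishes the proof. ∎

**Lemma 6.** Suppose that $\sigma_{\epsilon'}(\theta)<\sigma_{\epsilon''}(\theta)$, where $\theta>0$ and $\epsilon',\epsilon''\in[\bar\epsilon,\bar\epsilon+\delta]$. Then some cycle $V$ as in Lemma 3 satisfies $r(V;X_\theta)>\rho_V(\theta,\theta)$.

*Proof.* Let $\mathbf G_L$ be the generator with weight $\epsilon''$ for $1\le i\le L$ and $\epsilon'$ elsewhere. Let $J_L,J_L'$ be the ramps from $\bar\epsilon$ to this profile and back. Fix a uniform cycle $W_0$, and set

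$$
V_L=(e^\theta S)^kW_0J_L'e^{t\mathbf G_L}J_L.
$$

This is a positive multiple of a cycle, and $e^\theta S$ is unitary on $X_\theta$. If the lemma fails, then $r(V_L)\le r(V_0)$ for all $k,t,L$. Choose

$$
e^{\sigma_{\epsilon'}(\theta)}<\rho_0<\rho_1<\rho<e^{\sigma_{\epsilon''}(\theta)}.
$$

Let $n=\lfloor t\rfloor$. Up to cyclic order, $V_L$ is a product of $n$ factors $e^{\mathbf G_L}$ and one further factor of uniformly bounded norm. Place these factors in a cyclic block operator $\mathbf V_L$ on $X_\theta^{n+1}$. The diagonal blocks of $\mathbf V_L^{n+1}$ are then the cyclic rearrangements of the product, so $r(\mathbf V_L)\le r(\mathbf V_0)$.

For large $t$, uniformly in $k$ and $L$,

$$
\|\mathbf V_0^l\|\le K^{1+l/n}\rho_0^l\le K\rho_1^l,\qquad\|\mathbf V_L-\mathbf V_0\|_{\rm tr}\le KLn.
$$

The trace-norm bound follows from Duhamel's formula, since the generators differ by bounded operators of rank at most $L$.

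Consider the Fredholm determinant

$$
D(z)=\det\big(I-z(I-z\mathbf V_0)^{-1}(\mathbf V_L-\mathbf V_0)\big).
$$

It has no zeros for $|z|\le1/\rho$. The inequality $|\det(I+E)|\le e^{\|E\|_{\rm tr}}$ [15] gives $\log|D|\le KLn$ on this disc. Near zero,

$$
\log D(z)=-\sum_{l\ge1}\frac{z^l}{l}\operatorname{tr}(\mathbf V_L^l-\mathbf V_0^l).
$$

Carathéodory's coefficient inequality bounds the $l$th coefficient by $2KLn\rho^l$. For $l=n+1$, this gives

$$
|\operatorname{tr}(V_L-V_0)|\le KLt\rho^t.
$$

Divide by $L$ and let $L\to\infty$. By locality, the limit is the difference between the traces of a diagonal block of the two uniform operators. The one with weight $\epsilon'$ is $O(\rho^t)$. As $k$ varies, the other runs through the Fourier coefficients of

$$
g_t(\omega)=\operatorname{tr}\big(W_0J'e^{tA_{\epsilon''}}J\big)(\theta+\jmath\omega),
$$

where $J,J'$ are the uniform ramps. So all these coefficients are at most $Kt\rho^t$.

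Shifting the contour by one also bounds the $k$th coefficient by $Ke^{Kt-|k|}$. Summing the smaller of the two bounds gives $|g_t(\omega)|\le Kt^2\rho^t$.

Choose $\omega$ and an eigenvalue $s$ of $A_{\epsilon''}(\theta+\jmath\omega)$ with $\operatorname{Re}s=\sigma_{\epsilon''}(\theta)$. By Lemma 2 b), $W_0$ can be chosen so that $e^{st}$ occurs in $g_t(\omega)$. This contradicts the last bound. ∎

**Lemma 7.** Let $\theta$ be good. Let $Q\ne0$ be a norm limit on $X_\theta$ of positive multiples of cycles. Then there is a positive pair in $\operatorname{ran}Q^\top\times\operatorname{ran}Q$.

*Proof.* Let $(q,f)$ be a positive pair at $\theta$. By Lemma 2 a), there are cycles $W_1,W_2$ for which $Q^\top W_1^\top q$ and $QW_2f$ are nonzero. For every cycle $W$, the pairing $\langle q,W_1QWQW_2f\rangle$ is a limit of nonnegative numbers. ∎

Suppose now that $(0,\theta_*)$ is good, with $\theta_*<\infty$. By continuity, the conclusion of Lemma 5 holds at $\theta_*$. Different weights give different values of $\lambda_\epsilon(\theta_*)$. The corresponding polynomials have no common root, because $a$ and $b$ are coprime. Hence $\sigma_\epsilon(\theta_*)$ is not constant in $\epsilon$, and Lemma 6 provides a cycle $V$.

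Put $r=r(V;X_{\theta_*})$. On an open interval $\mathcal I$ around $\theta_*$ we have $\rho_V(\theta,\theta)<r$. By Lemma 3, the spectral radius equals $r$ throughout $\mathcal I$. The generalized eigenspaces of $V$ and $V^\top$ for eigenvalues of modulus $r$ are finite-dimensional and do not depend on $\theta\in\mathcal I$.

Pick a good $\theta\in\mathcal I$. A subsequence of $V^l/\|V^l\|$ converges on $X_\theta$ to some $Q\ne0$, and the ranges of $Q$ and $Q^\top$ lie in the sums of these eigenspaces. Lemma 7 gives a positive pair valid throughout $\mathcal I$. Thus $\theta_*$ is good, and it follows that every $\theta>0$ is good.

Lemma 5 now proves the first statement of the theorem. The values $\lambda_{\bar\epsilon}(\theta)$, $\theta>0$, cover $(0,\lambda_{\min})$. The endpoint $\lambda_{\min}$ follows by continuity of the roots. ∎

## Appendix D. Proof of Theorem 3

**a)** Suppose that the platoon is not fragile. By Appendix C, every $\theta>0$ is good, and $T_1$ has a real rightmost pole $s_0<0$.

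Let $\mathbf G$ be the generator in which vehicle $0$ has weight $\delta$ and all others have weight zero. It is block triangular with respect to the groups $\{i<0\}$, $\{0,1\}$ and $\{i>1\}$. The middle group has the transfer function

$$
\frac{T_1^2}{1+\delta T_1(1-T_1)}.
$$

The denominator equals $1$ at $s=0$ and tends to $-\infty$ as $s\downarrow s_0$. So the middle block has a real eigenvalue $s_1>s_0$.

Since $\sigma_0(\theta)\to s_0$ as $\theta\to\infty$, we may choose $\theta$ with $\sigma_0(\theta)<s_1$. By Lemma 3, a subsequence of $e^{l\mathbf G}/\|e^{l\mathbf G}\|$ converges on $X_\theta$ to some $Q\ne0$. The two outer blocks have growth bound at most $\sigma_0(\theta)$. Hence the vectors in $\operatorname{ran}Q$ vanish for $i<0$, and those in $\operatorname{ran}Q^\top$ vanish for $i>1$.

The ramps $J,J'$ that switch the weight of vehicle $0$ on and off preserve these supports. Apply Lemma 7 to $J'QJ$ and shift each of the two vectors. We obtain a positive pair $(q,f)$ with

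$$
f_i=0\ \ (i<1),\quad f_1\ne0,\qquad q_i=0\ \ (i>-1),\quad q_{-1}\ne0.
$$

Consider a cycle of duration $t_2$ with $\epsilon_0=\kappa\psi_0$, $\epsilon_{-1}=\kappa\psi_1$ and all other weights zero. Here $\psi_0,\psi_1\ge0$ are smooth bumps near times $0<t_0<t_1<t_2$. These weights are admissible for small $\kappa>0$.

A signal needs both rear couplings to travel from vehicle $1$ to vehicle $-1$. The expansion of $\langle q,Wf\rangle$ therefore starts at order $\kappa^2$, and that coefficient is nonnegative. Concentrating the bumps and writing $F=A-BC$, we obtain

$$
\big(q_{-1}^\top e^{F(t_2-t_1)}B\big)\;h(t_1-t_0)\;\big(Ce^{Ft_0}f_1\big)\ge0.
$$

By minimality, we can fix $t_0$ and $t_2-t_1$ so that both outer factors are nonzero. Since $t_1-t_0>0$ is arbitrary, $h$ has constant sign. Its integral is one, so $h\ge0$.

**b)** Let $\lambda=1+\delta$, and let $k$ be the relative degree of $M$. The impulse response $h_\lambda$ of $T_\lambda$ is nonnegative for small $\delta$. For large $t$, this follows from the persistence of the simple dominant pole and its positive residue. On bounded intervals, it follows from the joint continuity of $h_\lambda(t)/t^{k-1}$, which is positive at $\lambda=1$, including at $t=0$.

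Equation (1) can be rewritten as

$$
y_i=h_\lambda*\frac{y_{i-1}+\epsilon_iy_{i+1}+(\delta-\epsilon_i)y_i}{1+\delta}.
$$

The fraction is a convex combination, and $h_\lambda$ has integral one. The Picard iterates starting from zero therefore stay in $[0,1]$, and so does their limit. ∎
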